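# Convergence results for alternating cost and revenue duality in locally convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost duality and revenue duality both hold for a technology exactly when its input sets and its output sets are closed and convex. To find the smallest such technology containing given data one applies the two dualities alternately, but this recursion may be infinite. We consider freely disposable technologies with $n$ inputs, outputs in an ordered locally convex space, and data bounded by one unit. We prove that $O(n\alpha^{-2}\log(2/\beta))$ rounds recover the smallest technology up to an input excess $\alpha$ and an output loss $\beta$, independently of the data and of the output space. For $n\ge4$ and sufficiently many outputs, order $n\alpha^{-2}$ rounds may be necessary when $\beta=\alpha$ and the ordering cone is polyhedral, and order $\log(1/\beta)$ rounds may be necessary for a fixed small $\alpha$. For finite rational data, the usual ordering and a fixed number of inputs, we obtain an approximation scheme for efficiency scores.

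## 1 Introduction

Throughout the paper $X:=\mathbb R^n$, $k:=(1,\dots,1)$ and $Q:=[0,1]^n$. The Euclidean norm is $|\cdot|$, the coordinatewise minimum is $\wedge$, and $t^\pm:=\max\{\pm t,0\}$. Furthermore, $Y$ is a separated real locally convex space, $K\subset Y$ is a closed convex cone and $l\in K\setminus\{0\}$. The letters $c,C$ stand for positive absolute constants, which may change between occurrences.

As in [13], to a set $A$ and a direction $v\neq0$ we associate the functions
$$\sigma_A(x^*):=\sup_{x\in A}\langle x,x^*\rangle,\qquad \varsigma_A(x^*):=\inf_{x\in A}\langle x,x^*\rangle,\qquad \psi_{A,v}(x):=\sup\{t\in\mathbb R\mid x\in tv+A\}.$$
The input and output sets of $S\subset X\times Y$ are $L_S(y):=\{x\mid (x,y)\in S\}$ and $P_S(x):=\{y\mid (x,y)\in S\}$. From the cost function $\varsigma_{L_S(y)}$ and the revenue function $\sigma_{P_S(x)}$ one recovers, respectively, the sets
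$$\mathcal CS:=\{(x,y)\mid x\in\overline{\rm conv}\,L_S(y)\},\qquad \mathcal RS:=\{(x,y)\mid y\in\overline{\rm conv}\,P_S(x)\}.$$

We call *technology* a nonempty set $T\subset\mathbb R^n_+\times(l-K)$ such that

(T1) $T+(\mathbb R^n_+\times(-K))\subset T$;

(T2) $(x,y)\in T$ implies $(x\wedge k,y)\in T$ and $(x,0)\in T$.

The basic example is the free disposal hull $D+(\mathbb R^n_+\times(-K))$ of a nonempty data set $D\subset Q\times(K\cap(l-K))$. For finitely many observations in $\mathbb R^n_+\times\mathbb R^m_+$ this inclusion is only a choice of units.

Let $\widehat T$ be the smallest set containing $T$ whose input and output sets are closed and convex. It is the smallest extension of $T$ which can be recovered both from its cost function and from its revenue function. Each of the operations $\mathcal C$, $\mathcal R$ may destroy the convexity created by the other, so one is led to the recursion
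$$T_0:=T,\qquad T_{r+1}:=\mathcal R\mathcal CT_r\subset\widehat T .$$
Bogetoft, Tama and Tind [8] showed that the recursive construction of $\widehat T$ may be infinite even for finite data. The question is then how much is lost by stopping after $r$ rounds. We know of no earlier bound for this loss.

Our main result, Theorem 1, states that for every technology and all $\alpha,\beta\in\,]0,1]$,
$$\widehat T+(\alpha k,-\beta l)\subset T_r \tag{1}$$
as soon as $r\ge Cn\alpha^{-2}\log(2/\beta)$. Lower estimates are given in Section 4. Together they show that, for $n\ge4$ and $r\ge Cn$, the largest possible error of the directional distance function after $r$ rounds, over all $Y,K,l,T$, lies between
$$c\sqrt{n/r}\qquad\text{and}\qquad C\sqrt{n\log r/r}.$$
Section 5 contains the application to efficiency scores and a comparison with earlier work.

## 2 Technologies and area functions

The map $x\mapsto x\wedge k$ is continuous and has concave components. Hence, for a closed convex set $A\subset Q$,
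$$(A+\mathbb R^n_+)\cap Q=A\quad\Longrightarrow\quad\{x\mid x\wedge k\in A\}\text{ is closed and convex.}\tag{2}$$

**Lemma 1** *Let $T$ be a technology.*

(a) *If $L$ is an input set of $T$, then $\overline{\rm conv}\,L=\{x\mid x\wedge k\in\overline{\rm conv}(L\cap Q)\}$.*

(b) *$\mathcal CT$ and $\mathcal RT$ are technologies, and $\widehat T$ satisfies* (T1).

(c) *If $(x,y)\in\widehat T$, then $(x+k,y)\in T_1$ and $(x,y-l)\in T_1$.*

PROOF. (a) The set $L\cap Q$ is invariant under the affine maps $x\mapsto(x_i+\theta_i(1-x_i))_i$ with $\theta\in Q$. So is $A:=\overline{\rm conv}(L\cap Q)$, and thus (2) applies. The set on the right in (a) is therefore closed and convex. It contains $L$ and is contained in $A+\mathbb R^n_+\subset\overline{\rm conv}\,L$.

(b) The three operations are increasing and commute with translations, so they preserve (T1). They also preserve inclusion in $\mathbb R^n_+\times(l-K)$. Property (T2) is clear for $\mathcal RT$. For $\mathcal CT$ it follows from (a) and from $L_T(y)\subset L_T(0)$.

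(c) We have $\widehat T\subset\overline{\rm conv}\Pr_X(T)\times\overline{\rm conv}\Pr_Y(T)$. Since $x\ge0$ and $y-l\in-K$, (T1) and (T2) give $P_T(x+k)=\Pr_Y(T)$ and $L_T(y-l)=\Pr_X(T)$. It remains to take closed convex hulls. ■

To a set $S$ satisfying (T1) we associate the function
$$F_S(x,y):={\rm area}\,\{(s,t)\in\mathbb R_+^2\mid (x+sk,y-tl)\notin S\}\in[0,\infty].$$
The set in braces is a lower subset of $\mathbb R^2_+$, hence measurable. Clearly $F_S$ vanishes on $S$, is nonincreasing in $x$ and in $S$, and for $s,t>0$
$$F_S(x,y)<st\quad\Longrightarrow\quad(x+sk,y-tl)\in S.\tag{3}$$
This one function inherits both kinds of convexity from $S$.

**Proposition 1** *Let $S$ satisfy* (T1). *If its input sets are convex, then $F_S(\cdot,y)$ is convex. If its output sets are closed and convex, then $F_S(x,\cdot)$ is convex and lower semicontinuous (lsc).*

PROOF. By Fubini's theorem,
$$F_S(x,y)=\int_0^\infty\big(\psi_{L_S(y-tl),k}(x)\big)^-dt=\int_0^\infty\big(\psi_{P_S(x+sk),-l}(y)\big)^-ds .$$
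The function $(\psi_{A,v})^-$ is convex when $A$ is convex, which proves both convexity assertions.

If the output sets are closed, the second integrand is lsc in $y$, because its sublevel set at height $t\ge0$ is $P_S(x+sk)+tl$. It is nonincreasing in $s$. The integral is thus the supremum of the finite Riemann sums taken at right endpoints, and these are lsc. ■

## 3 Upper estimates involving $T_r$ and $\widehat T$

We write $\partial_v$ for differentiation in the direction $v\in X$. First we construct a smoothing kernel whose constants do not depend on $n$.

**Lemma 2** *Let $h>0$, let $p\ge8$ be an integer and set $\kappa:=4\pi^2p/h^2$. There is a $C^2$ probability density $\rho$ supported in $[0,h]^n$ such that, for every $v\in X$,*
$$\partial_v^2\rho\ge-\kappa(|v|^2\rho+\rho_v)$$
*for some $\rho_v\ge0$ with $\int\rho_v\le2^{-p/2}|v|^2$.*

PROOF. Take $\rho(z):=\prod_i\rho_1(z_i)$, where the density $\rho_1$ is proportional to $\sin^p(\pi t/h)$ on $[0,h]$. On $]0,h[$ put $\phi:=-\log\rho_1$, so that $\phi''(t)=\kappa/(4\sin^2(\pi t/h))$. Inside the cube,
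$$\partial_v^2\rho=\rho\Big[\Big(\sum_i\phi'(z_i)v_i\Big)^2-\sum_i\phi''(z_i)v_i^2\Big]\ge-\rho\sum_i\phi''(z_i)v_i^2 .$$
Let $\chi:=\phi''/\kappa$ where $\sin(\pi t/h)<1/2$, and $\chi:=0$ elsewhere. Then $\phi''\le\kappa(1+\chi)$, so we may take $\rho_v(z):=\rho(z)\sum_i\chi(z_i)v_i^2$. Since $\int_0^\pi\sin^p\ge\pi/(p+1)$, we get $\int\chi\rho_1\le(p+1)2^{-p}\le2^{-p/2}$. ■

The next result halves the input error at the price of a small output loss. The idea is that the smoothed area functions, averaged over a random number of rounds, satisfy a heat inequality along every input segment.

**Proposition 2** *Let $T$ be a technology, $a,\delta\in\,]0,1]$, $b\ge0$ and $r\ge1$. Assume that $\widehat T+(ak,-bl)\subset T_r$. Then*
$$\widehat T+\big(\tfrac a2k,-(b+\delta)l\big)\subset T_{r'}$$
*for some $r'\le r+Cna^{-2}\log(2/\delta)$.*

PROOF. Apply Lemma 2 with $h:=a/8$ and $p:=\lceil2\log_2(32/\delta)\rceil$. Set
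$$\eta:=2^{-p/2}\le\delta/32,\qquad M:=\lceil6\kappa n\rceil,\qquad r':=r+3M.$$
Then $r'$ satisfies the stated bound.

a) *Smoothing.* For $j\ge r$ and $(x,y)\in\widehat T$ put
$$u_j(x,y):=F_{T_j}(x,y-bl),\qquad w_j(x,y):=F_{\mathcal CT_j}(x,y-bl),$$
and extend both functions by $0$ outside $\widehat T$. By the hypothesis and Lemma 1(c), the set whose area is $u_j(x,y)$ lies in $[0,a]\times[0,1]$. Hence
$$0\le u_{j+1}\le w_j\le u_j\le a.\tag{4}$$
Moreover, $u_j$ vanishes on $T$ and on $\widehat T+(ak,0)$.

Let $U_j(x,y):=\int u_j(x+z,y)\rho(z)\,dz$. This function is $C^2$ in $x$, with derivatives up to order two bounded uniformly in $j$.

By Proposition 1, the corresponding average of $w_j$ is convex on $L_{\widehat T}(y)$. That set is the closure of its interior, so the Hessian of the average is positive semidefinite on all of it. Using (4) and Lemma 2 we obtain, on $\widehat T$,
$$\partial_v^2U_j\ge\int(u_j-w_j)(x+z,y)\,\partial_v^2\rho(z)\,dz\ge-\kappa\int(u_j-u_{j+1})(x+z,y)\,(|v|^2\rho+\rho_v)(z)\,dz.\tag{5}$$

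Since $j\ge1$, the output sets of $T_j$ are closed and convex. By Proposition 1, $U_j(x,\cdot)$ is convex on $P_{\widehat T}(x)$. It is also lsc there. Indeed, $u_j(x+z,y)$ is bounded and nonincreasing in $z\in[0,h]^n$, so $U_j$ is the supremum of the $\rho$-weighted Riemann sums taken at upper corners.

b) *Averaging over rounds.* For $\tau\in[0,M]$ let $\pi_j(\tau)$ be the probability that $r+I+N_\tau=j$. Here $I$ is uniform on $\{0,\dots,M-1\}$ and $N_\tau$ is an independent Poisson variable with mean $\tau$. Then $\pi_j\le1/M$ and $\pi_j'=\pi_{j-1}-\pi_j$. Define
$$W(\tau,x,y):=\sum_{j\ge r}\pi_j(\tau)U_j(x,y)-\frac{a\eta\tau}M.$$
The uniform bounds allow termwise differentiation, and
$$\partial_\tau W=-\sum_{j\ge r}\pi_j(U_j-U_{j+1})-\frac{a\eta}M.$$
By (4) and telescoping, $\sum_j\pi_j(u_j-u_{j+1})\le a/M$. Summing (5) with the weights $\pi_j$ we get, on $\widehat T$,
$$\partial_v^2W\ge\kappa|v|^2\partial_\tau W,\qquad\partial_\tau W\le0,\qquad\partial_kW\le0.\tag{6}$$

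c) *Shifting the inputs.* For $(x,y)\in\widehat T$ with $x\in Q$ put
$$g(\tau,x):=a\Big(1-\frac\tau M\Big)+\frac a4\Big(1-\frac{|k-x|^2}n\Big),\qquad Z(\tau,x,y):=W(\tau,x+g(\tau,x)k,y).$$
The function $g$ is nonnegative and nondecreasing in $x\in Q$. The vector $v':=v+(\partial_vg)k$ satisfies $|v'|\le(1+a/2)|v|$, whence $|v'|^2\le3|v|^2$. From (6) and $M\ge6\kappa n$ it follows that
$$\partial_v^2Z=\partial_{v'}^2W-\frac{a|v|^2}{2n}\,\partial_kW\ge3\kappa|v|^2\Big(\partial_\tau W-\frac aM\,\partial_kW\Big)=3\kappa|v|^2\partial_\tau Z.\tag{7}$$
Also $Z(0,x,y)=0$, because $g(0,x)\ge a$.

d) *Using the minimality of $\widehat T$.* Consider
$$S:=\{(x,y)\in\widehat T\mid x\in Q,\ Z(\tau,x,y)\le0\ \ \forall\tau\in[0,M]\}.$$
This set contains $T\cap(Q\times Y)$. By a), its output sets are closed and convex. Its input sets are closed upper subsets of $Q$.

The input sets are also convex. Take distinct $x_0,x_1\in L_S(y)$ and set $v:=x_1-x_0$. The segment $[x_0,x_1]$ lies in $L_{\widehat T}(y)\cap Q$. By (7), the function $(\tau,s)\mapsto Z(\tau,x_0+sv,y)$ is a subsolution of a heat equation on $[0,M]\times[0,1]$. It is nonpositive for $\tau=0$ and for $s\in\{0,1\}$. By the weak maximum principle it is nonpositive everywhere.

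By (2), the set $\{(x,y)\mid(x\wedge k,y)\in S\}$ has closed convex input and output sets. It contains $T$ by (T2), and so it contains $\widehat T$.

Now let $(x,y)\in\widehat T$ and $\bar x:=x\wedge k$. Then $(\bar x,y)\in S$, and taking $\tau=M$ gives
$$\sum_j\pi_j(M)\,U_j(\bar x+g(M,\bar x)k,y)\le a\eta.$$
By Markov's inequality, $\sum_{j\le r'}\pi_j(M)\ge1/2$. Since $g(M,\bar x)+h\le3a/8$, monotonicity in $j$ and in the input yields
$$F_{T_{r'}}\big(x+\tfrac{3a}8k,\,y-bl\big)\le2a\eta<\tfrac a8\,\delta.$$
Applying (3) we obtain the assertion. ■

**Theorem 1** *Let $T$ be a technology and $\alpha,\beta\in\,]0,1]$. Then* (1) *holds for every integer $r\ge Cn\alpha^{-2}\log(2/\beta)$. Consequently, for every $r\ge1$,*
$$\psi_{T_r,(k,-l)}\le\psi_{\widehat T,(k,-l)}\le\psi_{T_r,(k,-l)}+C\sqrt{\frac{n\log(r+1)}r}\qquad\text{on }X\times Y.\tag{8}$$

PROOF. By Lemma 1(c), $\widehat T+(k,0)\subset T_1$. Let $q\ge0$ be the least integer with $2^{-q}\le\alpha$. Apply Proposition 2 successively with $a=2^{-i}$ and $\delta=2^{i-q}\beta$ for $i=0,\dots,q-1$. The output losses add up to less than $\beta$. The number of rounds is at most
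$$1+Cn\sum_{i<q}4^i\big(\log(2/\beta)+q-i\big)\le Cn\alpha^{-2}\log(2/\beta).$$
For (8), take $\alpha=\beta$ equal to its last term. If that term exceeds $1$, use Lemma 1(c) instead. ■

Note that $K$ may have empty interior.

## 4 Lower estimates involving $n$, $\alpha$ and $\beta$

Both constructions below start from a finite set $D_0\subset Q\times\mathbb R^d$ of pairs $(x,e)$ with $\|e\|_1\le2$. We take $m:=d+1$ and $Y:=\mathbb R^m$, and turn $e$ into an output vector $Je$ in one of two ways:

(I) $K:=\mathbb R^m_+$, $\ l:=(1,\dots,1)$, $\ Je:=\frac12l+\frac14(e,-\sum_se_s)$;

(II) $K:=\{(e,t)\mid\|e\|_1\le t\}$, $\ l:=(0,1)$, $\ Je:=\frac12l+\frac14(e,0)$.

Let $T$ be the free disposal hull of the points $(x,Je)$ with $(x,e)\in D_0$. It is a technology.

Let $e(y)$ consist of the first $d$ coordinates of $4y-2l$. Let $\Delta(y)$ be the sum of the coordinates of $2l-4y$ in case (I), and the last coordinate of $2l-4y$ in case (II). These maps are affine, and
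$$y\in Je-K\quad\Longrightarrow\quad\|e(y)-e\|_1\le\Delta(y).\tag{9}$$
Moreover, $\Delta(Je-\beta l)$ equals $4m\beta$ in case (I) and $4\beta$ in case (II).

We shall use two observations. First, by Lemma 1(a), an inequality $G(x,y)\le0$, with $G$ continuous and convex in $x\in Q$, passes from $T_j\cap(Q\times Y)$ to $\mathcal CT_j\cap(Q\times Y)$. Second, adding inputs which are zero in all observations only multiplies each $T_j$ and $\widehat T$ by an orthant. So it suffices to treat convenient values of $n$.

We write $\mathbf 1_s$ for a unit vector of $\mathbb R^d$, and $\mathbf 1_A:=\sum_{s\in A}\mathbf 1_s$.

**Proposition 3** *Let $n\ge4$ and $0<\alpha\le10^{-6}$. In case* (I) *with $\beta=\alpha/m$, and in case* (II) *with $\beta=\alpha$, there is a finite data set with $m\le n\alpha^{-3}$ outputs for which* (1) *implies $r\ge cn\alpha^{-2}$.*

PROOF. We may assume that $n=4q$, and we write $x=(x^1,\dots,x^q)$ with $x^b\in\mathbb R^4$. Set
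$$\nu:=\lfloor10^{-5}/\alpha\rfloor,\qquad N:=\nu^2,\qquad\sigma:=\frac1{24\nu},\qquad\gamma:=\frac\sigma{256},\qquad\eta:=\frac1{qN}.$$
Then $\nu\ge10$ and $\alpha\le\gamma/16$. For $\xi\in\Lambda:=\{-2\nu,\dots,2\nu\}^3$ put
$$\iota(\xi):=\tfrac12(1,1,1,1)+\sigma(\xi_1,\xi_2,\xi_3,-\xi_1-\xi_2-\xi_3)\in[\tfrac14,\tfrac34]^4.$$
The coordinates of $e$ are indexed by the *sites* $s=(b,\xi)$, where $1\le b\le q$ and $\xi\in\Lambda\setminus\{0\}$. Hence $m\le n\alpha^{-3}$.

a) *The data.* In the blocks $b=1,\dots,q$, one after another, run a simple random walk on $\mathbb Z^3$ from $0$. Stop it after $N$ steps or on reaching the boundary of $\Lambda$, whichever comes first. Applying $\iota$ to each block gives a martingale $X_t\in Q$ with $X_0=k/2$. Let $A_t$ be the set of sites visited up to time $t$, and let $t^*$ be the final time.

Taking all possible paths, let $D_0$ consist of the points
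$$(X_t,\ \mathbf 1_s-\eta\mathbf 1_{A_t})\quad\text{when the site $s$ is first visited at time }t,\tag{10}$$
$$\big(X_{t^*}+\gamma(1-\eta\,\#A_{t^*})k,\ -\eta\mathbf 1_{A_{t^*}}\big).\tag{11}$$
Since $\eta\,\#A_t\le1$, we have $\|e\|_1\le2$.

By time reversal, each step of an unstopped walk reaches a new point with probability at least the probability of never returning to $0$. In $\mathbb Z^3$ the latter exceeds $1/2$ (see [10]). By Kolmogorov's inequality, the boundary is reached within $N$ steps with probability at most $N/(2\nu)^2=1/4$. So each block contributes at least $N/4$ sites on average.

Let $R_t\in[0,1]$ be the conditional expectation of $\eta\,\#A_{t^*}$ given the path up to time $t$. Then $R_0\ge1/4$. We claim that
$$\big(X_t+\gamma(1-R_t)k,\ J(-\eta\mathbf 1_{A_t})\big)\in\widehat T.$$
At the final time this follows from (11). Suppose it holds at time $t+1$ for every continuation of a given path. If a new site $s$ is reached, then
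$$-\eta\mathbf 1_{A_t}=\eta(\mathbf 1_s-\eta\mathbf 1_{A_{t+1}})+(1-\eta)(-\eta\mathbf 1_{A_{t+1}}).$$
By (10), (T1) and the convexity of output sets, we may therefore replace $A_{t+1}$ by $A_t$. Averaging the inputs over the continuations proves the claim at time $t$. In particular,
$$\big((\tfrac12+\tfrac34\gamma)k,\ J0\big)\in\widehat T.\tag{12}$$

b) *An inequality on $T_j$.* Put $h_b(x):=\sum_{i=1}^4x_i^b-2$, and let $m_b(e)$ be the sum of the coordinates of $e$ in block $b$. For $s=(b,\xi)$ set
$$\phi_s(x):=\frac2\sigma\max\Big\{\|x^b-\iota(\xi)\|_1,\ \max_{b'>b}\|(\iota(0)-x^{b'})^+\|_1\Big\}.$$

For each $x$ there is at most one site with $\phi_s(x)<1$. Two such sites in one block would contradict $\|\iota(\xi)-\iota(\xi')\|_1\ge2\sigma$. Two such sites $(b,\xi)$, $(b',\xi')$ with $b<b'$ would contradict $\|(\iota(0)-\iota(\xi'))^+\|_1\ge\sigma$.

Define
$$\Phi(x,e):=\sum_s\big[\phi_s(x)e_s^+-\min\{e_s^-,\eta\}\big]-\sum_bh_b(x)\Big[\frac2\sigma\Big(m_b(e)+\frac1q\Big)+\frac1{8\gamma q}\Big]+\frac12\Big(1-\sum_se_s\Big).$$
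This function is convex in $x$. For $x\in Q$ it is $(13/\sigma)$-Lipschitz in $e$ for $\|\cdot\|_1$.

As a function of $e_s$, the term indexed by $s$ in the first sum has successive slopes $0,1,\phi_s(x)$. It is thus convex unless $s$ is the exceptional site. Deleting $-\min\{e_s^-,\eta\}$ for that site, we obtain a continuous convex function of $e$ lying between $\Phi(x,\cdot)$ and $\Phi(x,\cdot)+\eta$.

Let $(x_0,e)\in D_0$ and $x_0\le x\in Q$, and let $A$ be the corresponding set of visited sites. All the numbers $h_b(x)$ and $m_b(e)+1/q$ are nonnegative. In case (10), with $s$ in block $b$, we have $\phi_s(x)=2h_b(x)/\sigma$ and $m_b(e)+1/q\ge1$. Hence
$$\Phi(x,e)\le-\eta(\#A-1)+\tfrac12\eta\,\#A\le\eta.$$
In case (11) we have $h_b(x)\ge4\gamma(1-\eta\,\#A)$ for all $b$. Hence
$$\Phi(x,e)\le-\eta\,\#A-\tfrac12(1-\eta\,\#A)+\tfrac12(1+\eta\,\#A)=0.$$
Together with (9), this proves the case $j=0$ of
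$$\Phi(x,e(y))\le(j+1)\eta+\frac{13}\sigma\Delta(y)\qquad\forall(x,y)\in T_j\cap(Q\times Y).\tag{13}$$
The operation $\mathcal C$ preserves this inequality. By the convex approximation above, $\mathcal R$ adds at most $\eta$ to its right side. So (13) holds for all $j$.

c) *Conclusion.* Assume (1). By (12), inequality (13) with $j=r$ applies to $x:=(\frac12+\frac34\gamma+\alpha)k$ and $y:=J0-\beta l$. Here $\Delta(y)=4\alpha$ and
$$\Phi(x,0)=\frac12-\Big(\frac2\sigma+\frac1{8\gamma}\Big)(3\gamma+4\alpha)\ge\frac1{16}.$$
Using (9) again we get $(r+1)\eta\ge\frac1{16}-104\alpha/\sigma\ge\frac1{32}$. Since $qN\ge100$, it follows that $r\ge qN/64\ge cn\alpha^{-2}$. ■

The next result shows that the logarithm in Theorem 1 cannot be omitted. In particular, no uniform bound exists for $\beta=0$.

**Proposition 4** *Let $n\ge4$, $\alpha=10^{-3}$ and $0<\beta\le c$. In case* (I) *there is a finite data set for which* (1) *implies $r\ge c\log(1/\beta)$.*

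PROOF. We may take $n=4$. Let $E:=k^\perp$, let $N\ge1$ be an integer and set $\sigma:=1/(4\sqrt N)$.

a) *A tree.* Each node $H$ carries vectors $\xi_H,w_H\in E$ and a level $\ell_H$, and is either *main* or *intermediate*. The root $O$ is main, with $\xi_O=w_O=0$ and $\ell_O=0$. The leaves are the main nodes of level $N$.

At any other main node choose a unit vector $v_H\in E$ orthogonal to $\xi_H$ and $w_H$; this is possible since $\dim E=3$. There are two *moves* at $H$, indexed by $b=\pm1$. Each move has three children, all with $\xi=\xi_H+b\sigma v_H$:

- two main nodes, with $w=w_H\pm\sigma v_H$ and level $\ell_H+1$;
- one intermediate node, which inherits $w_H$, $\ell_H$ and $v_H$.

At an intermediate node there are two moves of the same kind, but each has only the two main children.

By orthogonality (a device familiar from balancing games [12]), $|\xi_H|\le1/2$ and $|w_H|\le1/4$. Hence $x_H:=k/2+\xi_H\in Q$ and $k+w_H\ge0$. Consider the convex functions
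$$f_H(x):=2^{-\ell_H}\exp\big(6\sigma^{-2}\langle x_H-x,\,k+w_H\rangle\big).$$

Fix $x$ and put $z_H:=\langle x_H-x,v_H\rangle/\sigma$. For the move $(H,b)$, the mean of $f$ over the two main children is $\frac12f_H\cosh(6(z_H+b))$. The intermediate child $G$, if there is one, has $f_G=f_H$ and $z_G=z_H+b$.

Set $\tilde f:=f$ at main nodes. At an intermediate node $G$ set $\tilde f_G:=3f_G$ if $|z_G|\le1/2$, and $\tilde f_G:=f_G/2$ otherwise. Then
$$\text{for every move at }H,\text{ the mean of }\tilde f\text{ over its children is at least }\tilde f_H.\tag{14}$$
Indeed, let $H$ be main. If $|z_H+b|\le1/2$ the intermediate child alone suffices. Otherwise the main children suffice, because $\cosh3>6$. Now let $H$ be intermediate. If $|z_H|\le1/2$, then $|z_H+b|\ge1/2$ and we use $\cosh3>6$ again. Otherwise we use $\cosh\ge1$.

b) *The data.* Index the coordinates of $\mathbb R^d$ by the nodes. For a move $\omega$ at $H$ with $n_\omega$ children $G$, put
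$$g_\omega:=\frac1{n_\omega}\sum_G\mathbf 1_G-\mathbf 1_H.$$
Let $\Pi$ be the orthogonal projection whose kernel is spanned by the $g_\omega$, and set $e_H:=\Pi\mathbf 1_H/d$. Let $D_0$ consist of the pairs $(x_H,e_H)$ with $H$ a leaf.

For every move at $H$, the vector $e_H$ is the mean of the vectors $e_G$ of its children. The point $x_H$ is the mean of the inputs belonging to the two moves. Backward induction gives $(k/2,Je_O)\in\widehat T$.

c) *An inequality on $T_j$.* For $\mu\in\mathbb R^d$ define, starting from the leaves,
$$a_\omega(\mu):=n_\omega\max_{G\text{ child of }\omega}\Big(\sum_{\omega'\text{ at }G}a_{\omega'}(\mu)-\mu_G\Big),\qquad\lambda(\mu):=\mu+\sum_\omega a_\omega(\mu)g_\omega.$$
The functions $a_\omega$ are convex, $\lambda_O$ is concave, and $\lambda_H\ge0$ for $H\ne O$.

Adding $tg_\omega$ to $\mu$ lowers $a_\omega$ by $t$ and leaves the other $a_{\omega'}$ unchanged, so it does not change $\lambda$. All $a_\omega$ vanish at $\mathbf 1_H$, because every move has at least two children. Hence $\lambda(de_H)=\mathbf 1_H$.

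With $\mu:=de$, put
$$\Phi(x,e):=\sum_H\lambda_H(\mu)^+f_H(x),$$
and define $\tilde\Phi$ in the same way from $\tilde f$. Then $\Phi$ is convex in $x$ and $\Phi/2\le\tilde\Phi\le3\Phi$. By (14),
$$\tilde\Phi=\langle\mu,\tilde f\rangle+\sum_\omega a_\omega(\mu)\langle g_\omega,\tilde f\rangle+\lambda_O(\mu)^-\tilde f_O$$
is convex in $e$.

The tree has depth at most $2N$ and bounded branching, and $f_H\le C^N$ on $Q$. Hence $m\le C^N$, and for $x\in Q$ the function $\Phi(x,\cdot)$ has a Lipschitz constant $B\le C^N$ for $\|\cdot\|_1$.

If $H$ is a leaf and $x\ge x_H$, then $\Phi(x,e_H)=f_H(x)\le2^{-N}$. With (9), this proves the case $j=0$ of
$$\Phi(x,e(y))\le6^j\big(2^{-N}+B\Delta(y)\big)\qquad\forall(x,y)\in T_j\cap(Q\times Y).$$
The operation $\mathcal C$ preserves this inequality. Passing through $\tilde\Phi$ shows that $\mathcal R$ multiplies the right side by at most $6$. So it holds for all $j$.

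d) *Conclusion.* Choose $N:=\lfloor c\log(1/\beta)\rfloor$ with $c$ so small that $4m\beta B\le2^{-N}$. If (1) holds, we may take $j=r$, $x=(\frac12+\alpha)k$ and $y=Je_O-\beta l$. Using (9) we obtain
$$\exp(-0.384N)=f_O(x)\le3\cdot6^r\,2^{-N}.$$
Thus $r\log6\ge0.3N-\log3$, which proves the assertion for small $\beta$. ■

In both examples the number of outputs grows with the required accuracy. We have not determined the optimal rate when $m$ is also fixed, or when $K=\mathbb R^m_+$ and $\alpha=\beta$. Nor do we show that the two lower bounds multiply.

## 5 Connections with results in economics literature

Data Envelopment Analysis with convex input and output sets, but without joint convexity, was developed by Petersen [11] and Bogetoft [7]. The recursion in [8] builds $\widehat T$ as a growing union of convex sets. That paper gives a stopping criterion and both finite and infinite examples. The model of convex pairs [1] continues this approach.

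In that setting $Y=\mathbb R^m$, $K=\mathbb R^m_+$ and $l=(1,\dots,1)$, and $T$ is the free disposal hull of a finite set $D\subset[0,1]^{n+m}$. Our use of negative outputs is harmless. By the analogue of Lemma 1(a) for outputs, $(x,y)\in T_r$ if and only if $(x,y^+)\in T_r$, and the recursion commutes with restriction to $y\ge0$.

The directional efficiency score of a plan $(x,y)\in[0,1]^{n+m}$ is $\psi_{\widehat T,(k,-l)}(x,y)\in[-1,1]$. A truncated recursion bounds it from below, and (8) supplies the bound from above.

**Corollary 1** *In this setting, for rational data and a rational plan, the score can be computed with error at most $\varepsilon\in\,]0,1]$*

(a) *in time $f(n,\varepsilon)$ times a fixed polynomial in the bit size of the instance, for some function $f$ and arbitrary $m$;*

(b) *in time polynomial in the bit size and in $1/\varepsilon$, when $n$ and $m$ are fixed.*

PROOF. It suffices to obtain error $C\varepsilon$ when $1/\varepsilon$ is an integer. Take $r$ from Theorem 1 with $\alpha=\beta=\varepsilon$, and put $\gamma:=\varepsilon/(r+1)$ and $G:=Q\cap\gamma\mathbb Z^n$.

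(a) For a technology $S$ let $\mathcal GS$ be the free disposal hull of $S\cap(G\times Y)$. Then $S+(\gamma k,0)\subset\mathcal GS\subset S$. Set $S_0:=\mathcal G\mathcal RT$ and $S_{j+1}:=\mathcal G\mathcal R\mathcal CS_j$. Since $\mathcal C$ and $\mathcal R$ are increasing and commute with translations,
$$T_r+(\varepsilon k,0)\subset S_r\subset\widehat T.$$
So the scores relative to $S_r$ and $\widehat T$ differ by at most $2\varepsilon$. For $x\in G$,
$$P_{S_{j+1}}(x)=\overline{\rm conv}\bigcup_A\ \bigcap_{x'\in A}P_{S_j}(x'),$$
where $A$ runs over the subsets of $G$ with $x\in{\rm conv}A+\mathbb R^n_+$.

The nonempty intersections here are polyhedra with recession cone $-\mathbb R^m_+$. By Balas' theorem [3], the convex hull of finitely many such polyhedra has a linear extended formulation of size linear in the total size of given formulations for them. Each round therefore multiplies the size by a factor depending only on $\#G$. Thus membership in $S_r$ is tested by one linear program of the required size. It remains to test $(x-tk,y+tl)$ for $t\in\varepsilon\mathbb Z\cap[-1,1]$.

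(b) Round also the outputs, to $[0,1]^m\cap\gamma\mathbb Z^m$, and round after each application of $\mathcal C$ or $\mathcal R$. Each rounding loses at most a translation by $\gamma(k,-l)$, so the total error is at most $C\varepsilon$. Each operation now needs one linear program per grid point, and the number of grid points is polynomial in $1/\varepsilon$. ■

Theorem 1 also covers the state-contingent outputs mentioned at the end of [13]. One takes $Y=L^2(\Omega,\mathbb R^m)$ with its usual cone, provided the observed inputs are bounded and the observed outputs lie between $0$ and a fixed $l\in Y$.

Outside production analysis, sets with convex sections are the bi-convex sets of Aumann and Hart [2]. The backward inductions of Section 4 follow their description of the hull by bi-martingales. Basu, Khorasgani, Maji and Nguyen [5] compute related lamination hulls exactly when the separately varying blocks are one-dimensional. For a different alternating process, that of information complexity, Braverman and Schneider [9] proved a bound of $(N/\varepsilon)^{O(N)}$ rounds, where $N$ is the size of the truth table.

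Smoothing approximate subsolutions to obtain convergence rates goes back to Krylov, and it is applied to switching systems by Barles and Jakobsen [4]. The conversion of a linear scheme into efficiency scores in Corollary 1 is the usual one in Data Envelopment Analysis, as in [6]. What makes smoothing applicable to sets here is Proposition 1.
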